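# The Price of Delay in Many-Stage DTR Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a dynamic treatment regime (DTR) bandit, new patients arrive while earlier ones are still under treatment. Hu and Kallus showed that with two stages, linear $Q$-functions, a margin condition and covariate diversity, a delay of $D$ arrivals adds only $O(D)$ to the regret. We determine what delay costs with $M$ stages. Suppose $r_m$ patients arrive between a patient's $m$-th treatment and final outcome, and let $D=r_1$. We construct two-armed, noiseless instances that meet all of these conditions and force regret $\Omega(\sum_m r_m/\log(MD))-O(D)$. Without delay, the same instances can be learned with regret at most $M$. We also give a matching algorithm. When $\log D\gg\sqrt{M\log M}$ and the horizon is between $MD$ and $D^2$, the minimax regret is $\sum_m r_m/\log_2D$, up to an additive $O(D)$ and a factor arbitrarily close to one.

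## 1 Introduction

Bandit algorithms learn personalized decisions while making them. In medicine a decision is often one step of a dynamic treatment regime (DTR), in which each treatment depends on the response to earlier ones (Murphy, 2003). Hu and Kallus (2020) introduced the DTR bandit to study how such regimes can be learned online. For two stages they obtained logarithmic regret from linear $Q$-functions, a sharp margin condition, and diverse features along the optimal regime.

A course of treatment takes time, so patients overlap. Hu and Kallus also treat this case (their Theorem 2). If $D$ patients arrive during one course, their regret bound grows by $O(D)$, with no factor of the dimension. In effect, the learner waits for one cohort to finish and then proceeds as usual. They remark that their algorithm extends to $M$ stages, without quantifying the dependence on $M$. The direct extension forces all $2^M$ treatment sequences. Can a better algorithm avoid this cost and still wait only once?

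We show that it cannot, and we find how long it must wait. Let $r_m$ be the number of arrivals between a patient's $m$-th treatment and outcome, with $D=r_1$. The price of delay is
$$\Gamma=\frac{1}{\log_2 D}\sum_{m=1}^M r_m .$$
This is about $MD/\log_2D$ when there is one long wait before the last stage, and $MD/(2\log_2D)$ when visits are evenly spaced. We prove three results.

- **A lower bound (Theorem 1).** For $D\ge M$, regret $\Omega(\Gamma)-O(D)$ is unavoidable with $M+2$ features. The leading constant approaches one with polynomially many features. The learner sees every intermediate response as soon as it occurs.
- **A matching upper bound (Theorem 2 and Corollary 1).** An algorithm attains the same leading constant when $\log D\gg\sqrt{M\log M}$, and it keeps Hu and Kallus's rates in the horizon $T$.
- **An exception in low dimension (Theorem 3).** The penalty returns to $O(D)$ when the dimension is below $\log D$ by polylogarithmic factors in $M$.

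The cause is that a patient who is treated poorly at first yields no information about later treatments. Each cohort that completes its course therefore unlocks only about $\log_2D$ further stages.

### 1.1 Related Literature

**DTR Bandits.** The closest work is Hu and Kallus (2020), which builds on the one-stage analysis of Goldenshluger and Zeevi (2013). We use the $M$-stage versions of their assumptions and the deterministic case of their delay model. Our results agree with theirs for fixed $M$.

**Delayed Feedback.** Delay typically costs an additive term in stochastic bandits (Dudík et al., 2011; Joulani et al., 2013). For episodic reinforcement learning, Howson et al. (2023) and Yang et al. (2023) prove upper bounds when whole trajectories are reported late. For linear Markov decision processes (MDPs), the latter pay $\tilde O(dM^2)$ times the mean delay. We know of no earlier lower bound that grows with the number of stages when only the end of the course is delayed, and no earlier sharp constant for many-stage delays.

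**Limited Adaptivity.** Huang et al. (2022) show that linear MDPs need $\tilde\Omega(M)$ deployments. Johnson et al. (2024) show that some discounted linear problems need $\Omega(\log\log d)$ batches. These bounds withhold transitions until a batch ends, so they do not apply to our learner. The distinction matters because a linear MDP can be explored without seeing rewards (Wang et al., 2020). Our proof uses the round-by-round hiding argument of parallel optimization (Nemirovski, 1994; Balkanski and Singer, 2018).

**Linear Optimal $Q$-Functions.** This model is easy in deterministic systems (Wen and Van Roy, 2017) and exponentially hard with many actions (Weisz et al., 2021, 2022; Wang et al., 2021). From Weisz et al. (2022) we borrow values that are low-degree polynomials of a Hamming distance. Their instances are hard without delay, whereas ours are easy without it.

Our algorithm enumerates short blocks of stages and evaluates only a basis between blocks. This idea appears for deterministic transitions in Kane et al. (2023, Proposition B.3), who credit it to Ruosong Wang. We combine it with barycentric spanners of policies' mean features (Awerbuch and Kleinberg, 2008; Golowich et al., 2022; Mhammedi et al., 2023) and with random trajectories (Kearns et al., 1999). The schedule of overlapping cohorts, which gives the sharp constant, is our addition.

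### 1.2 Organization

Section 2 sets up the problem. Section 3 gives the hard instances and Section 4 the algorithm. Section 5 states the guarantees, and Section 6 lists what remains open. All proofs are in the appendices.

### 1.3 Notation

We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $\mathbb I\{\cdot\}$ for an indicator. We set $\operatorname{sgn}(0)=1$. The binary entropy in bits is $\operatorname{ent}(\eta)$. The letter $c$ denotes a constant that depends only on the margin exponent $\alpha$ and may change between uses.

## 2 The Many-Stage DTR Bandit Problem with Delays

### 2.1 Problem Setup

There are $M\ge2$ stages, two arms $\{-1,+1\}$, and $T\ge2$ units with i.i.d. potential trajectories. At stage $m$ a unit reveals a context $X_m$, which may depend on its earlier arms, and receives an arm $A_m$. Its history is $H_m=(X_1,A_1,\dots,X_m)$. Its final outcome is $Y\in[0,1]$.

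A *delay profile* is a known sequence of integers $D=r_1\ge\dots\ge r_M\ge0$. Stage $m$ of unit $t$ occurs at time $t+D-r_m$, and its outcome is revealed at time $t+D$. Simultaneous events are ordered by unit and then by stage, with the outcome last. Each decision may use all earlier observations of all units, together with private randomness.

The *late profile* has $r_1=\dots=r_{M-1}=D$ and $r_M=0$. For $M=2$ this is Hu and Kallus's delay model with unit interarrival times and constant delay.

### 2.2 $Q$-Functions and Regret

Let $V_m(h)=\max_aQ_m(h,a)$, where
$$Q_M(h,a)=\mathbb E[Y\mid H_M=h,A_M=a],\qquad Q_m(h,a)=\mathbb E[V_{m+1}(H_{m+1})\mid H_m=h,A_m=a].$$
With $V^*=\mathbb E V_1(X_1)$, the regret is $R_T=\sum_{t\le T}(V^*-\mathbb EY_t)$. A *regime* $\rho$ maps histories to arms, and $\mathbb E^\rho$ denotes expectation under it.

### 2.3 Assumptions

One number $\Lambda\ge\max\{M,d\}$ bounds all regularity parameters. The *gap* at stage $m$ is $|Q_m(H_m,1)-Q_m(H_m,-1)|$.

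**Assumption 1 (Linear $Q$-functions).** There are known feature maps $\psi_m$ of dimension at most $d$, with $\|\psi_m\|\le1$, such that $Q_m(h,a)=\beta_{a,m}^\top\psi_m(h)$ and $\|\beta_{a,m}\|\le\Lambda$.

**Assumption 2 (Margin).** Under every regime, for all $m$ and $\kappa>0$, the gap at stage $m$ lies in $(0,\kappa]$ with probability at most $(\Lambda\kappa)^\alpha$. Here $\alpha>0$.

**Assumption 3 (Diversity).** Under the optimal regime, let $E_{a,m}$ be the event that $A_m=a$ and the gaps at stages $1,\dots,m$ all exceed $1/\Lambda$. Then, for all $a$ and $m$,
$$\lambda_{\min}\big(\mathbb E[\psi_m(H_m)\psi_m(H_m)^\top\mathbb I\{E_{a,m}\}]\big)\ge1/\Lambda .$$

Hu and Kallus also require the residuals $V_{m+1}-Q_m$ and $Y-Q_M$ to be independent and sub-Gaussian. These residuals vanish in our hard instances. Our upper bounds use bounded outcomes instead.

Let $R_T^*$ be the minimax regret under Assumptions 1–3. The algorithm is given the feature maps, the profile, and $(T,\alpha,\Lambda)$.

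## 3 The Hard Instances

Fix integers $L\le n\le M$ and $q\ge1$, and a tolerance $\eta\in(0,1/2)$. An instance is a vector $\theta\in\{-1,1\}^M$ with $\theta_m=1$ for $m>n$.

Let $w=1/(6L)$. Each unit has independent variables
$$U\sim\mathrm{Unif}\big[1-\tfrac1{6M},1\big],\qquad S_m\sim\mathrm{Unif}\big([-2w,-w]\cup[w,2w]\big),\quad m\in[M].$$
Stage $m$ is a *mistake* if $A_m\ne\theta_m\operatorname{sgn}S_m$. Let $\mathrm{err}_m$ count the mistakes in the first $m$ stages.

A checkup follows each block of $L$ stages. The unit *passes checkup $j$* if $\mathrm{err}_{jL}\le\eta L$, so every unit passes checkup $0$. A unit that fails goes off protocol, and later arms have no effect on it. The on-protocol indicator is
$$Z_m=\mathbb I\{\mathrm{err}_{L\lfloor(m-1)/L\rfloor}\le\eta L\}.$$
The context at stage $m$ is $X_m=(U,Z_m,S_m)$. The outcome is $Y=W_M^q$, where
$$W_m=U-\sum_{i\le m}Z_i|S_i|\,\mathbb I\{\text{stage $i$ is a mistake}\}=U+\frac12\sum_{i\le m}Z_i\big(\theta_iA_iS_i-|S_i|\big).\tag{1}$$

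The indicator $Z_m$ is a highly nonlinear function of the arms. The $Q$-functions are nevertheless linear, because going off protocol changes what can be learned but not the best attainable outcome.

A checkup reveals almost nothing until the signs in its block are nearly known. Outcomes do reveal those signs, but only for units that passed the previous checkup. The learner must therefore wait once for each block.

Without delay these instances are easy. By (1), each value $Y^{1/q}$ gives a linear equation in $\theta$. Act according to any sign vector that satisfies all equations so far. A unit then incurs regret only if its equation is independent of the earlier ones, so $R_T\le n$.

## 4 Algorithm

### 4.1 Plans, Probes and Spanners

A *plan* $p$ of length $m$ is a sequence of linear rules $A_i=\operatorname{sgn}(w_i^\top\psi_i(H_i))$ for $i\le m$. Its value under optimal continuation is $J(p)=\mathbb E^pQ_m(H_m,A_m)$, with $J(\emptyset)=V^*$. The optimal rules are linear, so for every $m'\ge m$,
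$$J(p)=\max\{J(p'):p'\text{ extends }p\text{ to length }m'\}.\tag{2}$$

For $m<M$, put
$$\Phi_m=\big(\psi_m\mathbb I\{A_m=1\},\ \psi_m\mathbb I\{A_m=-1\}\big),\qquad\vartheta_m=(\beta_{1,m},\beta_{-1,m}).$$
Put $\Phi_M=Y$ and $\vartheta_M=1$, and pad all these vectors with zeros to dimension $2d$. Then $\vartheta_m^\top\Phi_m\in[0,1]$ and $J(p)=\vartheta_m^\top\mathbb E^p\Phi_m$.

A *probe* of a plan $p$ of length $m_0$ consists of $N$ units that follow $p$ and then receive arms by fair coin flips. For an extension $p'$ of length $m\in(m_0,m_0+L]$, the probe estimates $\mathbb E^{p'}\Phi_m$ by
$$\hat\mu(p')=\frac{2^{m-m_0}}N\sum_{t\in\text{probe}}\mathbb I\{\text{the arms of unit $t$ agree with }p'\}\,\Phi_{t,m}.$$
This estimate takes finitely many values as $p'$ varies. For $m<M$ it is available once the probe completes stage $m$.

A *spanner* of a finite nonempty subset of $\mathbb R^{2d}$ is a list of $2d$ of its elements, repeats allowed, that expresses every element with coefficients in $[-1,1]$. One always exists: choose a basis of the span with maximal volume and apply Cramer's rule.

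### 4.2 Running the Algorithm

The algorithm has parameters $L,b\in[M]$. Divide the stages into $k=\lceil M/L\rceil$ *blocks* of length $L$, the last possibly shorter. Let $s_g=r_{(g-1)L+1}$ for $g\in[k]$, and $s_{k+1}=0$. In block $g$ we have $r_m\in[s_{g+1},s_g]$. We can therefore divide the block into at most $b$ *segments* of consecutive stages, on each of which $r_m$ varies by at most $(s_g-s_{g+1})/b$.

**Search.** Start with $p_0=\emptyset$. For $j=1,\dots,k$, phase $j$ extends $p_{j-1}$ across block $j$. Let $m_0=(j-1)L$ and let $m_1$ be the last stage of block $j$. List the last stages of the segments of all later blocks as $m_2<\dots<m_I$. Then $m_I=M$ and $I\le bk$.

1. *Forward pass.* Let $\mathcal B_0=(p_{j-1})$. Let $\mathcal C_i$ contain all extensions of members of $\mathcal B_{i-1}$ to length $m_i$. For $i<I$, let $\mathcal B_i$ be a list of $2d$ plans in $\mathcal C_i$ whose estimates form a spanner of $\{\hat\mu(p):p\in\mathcal C_i\}$.

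2. *Cohorts.* The estimates come from cohorts $g=j,\dots,k$, enrolled in that order. Define $i_g$ by $m_{i_g}=(g-1)L$. Cohort $g$ has $N$ units for each label $\sigma\in[2d]^{i_g}$. Such a unit first follows $p_{j-1}$. For each $i\in[i_g]$, it copies the rules of the $\sigma_i$-th member of $\mathcal B_i$ in stages $m_{i-1}+1,\dots,m_i$. It then flips coins.

   Every member of $\mathcal B_{i_g}$ is probed by the label that lists its ancestors and itself. That probe supplies $\hat\mu$ for all of its extensions that end in block $g$.

3. *Waiting.* Each cohort is followed by *idle* units, which receive arbitrary arms. The last cohort is followed by $s_j$ of them. If $j<k$, cohort $j$ is followed by $s_j-s_{j+1}$. Any other cohort $g$ is followed by $\lfloor(s_g-s_{g+1})/b\rfloor$.

4. *Backward pass.* On $\mathcal C_I$, let $\hat J=\vartheta_M^\top\hat\mu$, the estimated mean outcome. For $i=I-1,\dots,1$ and $p\in\mathcal C_i$, write $\hat\mu(p)=\sum_u\gamma_u\hat\mu(p^u)$, where $\mathcal B_i=(p^1,\dots,p^{2d})$. Choose the coefficients $\gamma_u\in[-1,1]$ as a function of $\hat\mu(p)$, and set
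$$\hat J(p)=\sum_u\gamma_u\max\{\hat J(p'):p'\in\mathcal C_{i+1}\text{ extends }p^u\}.$$
Let $p_j$ maximize $\hat J$ on $\mathcal C_1$.

**Refinement.** Let $\rho_0=p_k$. In epoch $e=0,1,\dots$, treat $n_e+D$ units with $\rho_e$, where $n_e=2^en_0$. Using the first $n_e$ of them, regress $Y$ on $\psi_m$ by least squares among those with $A_m=a$, for every $a$ and $m$. Let $\rho_{e+1}$ be greedy for these estimates.

The algorithm stops after $T$ units. Appendix B specifies $N$ and $n_0$.

### 4.3 Explaining the Algorithm

The search finds the value of a plan without knowing how to continue it optimally. It does so by extrapolating from a few plans whose continuations it has examined. One wait for outcomes thus settles a whole block. A probe costs about $2^L$ units, so we can afford $L$ just below $\log_2D$.

If each cohort waited for the previous one to finish, a phase could last $k$ courses. Instead, a cohort receives its labels in advance and learns what they mean as it goes. After the first block, it needs to trail its predecessor by only one segment. The waiting time of phase $j$ is then essentially $s_j$.

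Refinement regresses on observed outcomes. Its bias is controlled by the loss of the current regime, and the margin condition makes that loss contract.

## 5 Theoretical Guarantees

**Theorem 1.** *For every integer $q\ge1$ there is a constant $K_q$ with the following property. Let $D\ge1$, $n\in[M]$, $\eta\in(0,1/2)$, and*
$$L=\left\lceil\frac{\log_2(M^3D)}{1-\operatorname{ent}(\eta)}\right\rceil .$$
*If $d\ge(n+2)^q$ and $\Lambda\ge M^{K_q}$, then for every $\alpha$, $T$ and delay profile,*
$$R_T^*\ \ge\ \Big(1-\frac1M\Big)^{q+1}\big(1-e^{-\eta q/6}\big)\min\Big\{T,\ \frac1L\sum_{m\le n}r_m-D\Big\}.$$

For example, take $q=1$, $\eta=1/4$, $d\ge3$, $T\ge MD$ and the late profile. Then
$$R_T^*\ \ge\ \Omega\Big(\frac{D\min\{d,M\}}{\log(MD)}\Big)-D.\tag{3}$$
On these instances the delay multiplies the no-delay bound of Section 3, up to a logarithm.

Suppose now that regret $C_1D+C_2\log T$ could be guaranteed for all $D$ and $T$, with $C_2\ge1$. Taking $D=\lceil(MC_2)^2\rceil$ and $T=MD$ in (3) gives
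$$C_1\ge\Omega\big(\min\{d,M\}/\log(MC_2)\big)-O(1).$$
For $d\ge M$, a constant coefficient on the delay therefore requires $C_2=2^{\Omega(M)}$, much as forcing every treatment sequence does.

**Theorem 2.** *Under Assumptions 1–3, for all $L,b\in[M]$, the algorithm of Section 4 satisfies*
$$R_T\le\Big(1+\frac1b\Big)\frac1L\sum_{m=1}^Mr_m+4D+\Lambda^c\Big(2^L(2d)^{3b\lceil M/L\rceil}\log T+T^{(1-\alpha)/2}\Big).$$

The two theorems match in their leading constant.

**Corollary 1.** *For every $\delta\in(0,1)$ there is $K_0$ such that the following holds. Fix $\alpha>0$ and an integer $K\ge K_0$, and let $d=\Lambda=M^K$. Consider any sequence of profiles and horizons with*
$$M\to\infty,\qquad \frac{\log D}{\sqrt{M\log M}}\to\infty,\qquad MD\le T\le D^2 .$$
*Then, eventually,*
$$(1-\delta)\Gamma-D\ \le\ R_T^*\ \le\ (1+\delta)\Gamma+7D .$$
*With the same class and horizons but no delay, the minimax regret is $o(D)$.*

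For the late profile and for evenly spaced visits, $\Gamma\gg D$ whenever $\log D=o(M)$. In that range the corollary identifies the leading term of the minimax regret, and all of that term is due to delay.

The lower bound also needs the dimension to be large.

**Theorem 3.** *Under Assumptions 1–3, for every delay profile, there is an algorithm with*
$$R_T\le4D+\Lambda^{cd\log M}\log T+\Lambda^cT^{(1-\alpha)/2}.$$

These results locate the range in which an $O(D)$ penalty survives. Let $\Lambda=M^K$ with $K\ge K_1$ fixed, and let $MD\le T\le D^2$. By Theorem 3, and by Theorem 2 with $L=M$ and $b=1$, we have $R_T^*=O(D)$ once $\log D$ exceeds a large constant times $\min\{d\log^2M,M\}$. By (3), the late profile has $R_T^*/D\to\infty$ when $\log D=o(\min\{d,M\})$.

## 6 Conclusions and Future Directions

With few stages or few features, a DTR bandit learner pays for a constant number of courses of treatment. With many of both, it must pay for about $M/\log_2D$ waits, even under a margin condition and diversity.

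Three questions remain open. First, Theorem 1 holds for every delay, but we match it in high dimension only when $\log D\gg\sqrt{M\log M}$. Second, we do not determine the exact dependence on $d$ between $\log D$ and $M$. Third, our algorithms use a known horizon and known deterministic delays, and we make no claim about their running time.

## References

Agarwal, P., Har-Peled, S., and Varadarajan, K. (2004). Approximating extent measures of points. *Journal of the ACM* 51(4).

Awerbuch, B., and Kleinberg, R. (2008). Online linear optimization and adaptive routing. *Journal of Computer and System Sciences* 74(1).

Balkanski, E., and Singer, Y. (2018). The adaptive complexity of maximizing a submodular function. *STOC*.

Boucheron, S., Bousquet, O., and Lugosi, G. (2005). Theory of classification: A survey of some recent advances. *ESAIM: Probability and Statistics* 9.

Dudík, M., Hsu, D., Kale, S., Karampatziakis, N., Langford, J., Reyzin, L., and Zhang, T. (2011). Efficient optimal learning for contextual bandits. *UAI*.

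Goldenshluger, A., and Zeevi, A. (2013). A linear response bandit problem. *Stochastic Systems* 3(1).

Golowich, N., Moitra, A., and Rohatgi, D. (2022). Learning in observable POMDPs, without computationally intractable oracles. *NeurIPS*.

Howson, B., Pike-Burke, C., and Filippi, S. (2023). Optimism and delays in episodic reinforcement learning. *AISTATS*. arXiv:2111.07615.

Hu, Y., and Kallus, N. (2020). DTR bandit: Learning to make response-adaptive decisions with low regret. arXiv:2005.02791.

Huang, J., Chen, J., Zhao, L., Qin, T., Jiang, N., and Liu, T.-Y. (2022). Towards deployment-efficient reinforcement learning: Lower bound and optimality. *ICLR*. arXiv:2202.06450.

Johnson, E., Pike-Burke, C., and Rebeschini, P. (2024). Sample-efficiency in multi-batch reinforcement learning: The need for dimension-dependent adaptivity. *ICLR*. arXiv:2310.01616.

Joulani, P., György, A., and Szepesvári, C. (2013). Online learning under delayed feedback. *ICML*.

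Kane, D., Liu, S., Lovett, S., Mahajan, G., Szepesvári, C., and Weisz, G. (2023). Exponential hardness of reinforcement learning with linear function approximation. *COLT*. arXiv:2302.12940.

Kearns, M., Mansour, Y., and Ng, A. (1999). Approximate planning in large POMDPs via reusable trajectories. *NeurIPS*.

Mhammedi, Z., Block, A., Foster, D., and Rakhlin, A. (2023). Efficient model-free exploration in low-rank MDPs. *NeurIPS*.

Murphy, S. (2003). Optimal dynamic treatment regimes. *Journal of the Royal Statistical Society, Series B* 65(2).

Nemirovski, A. (1994). On parallel complexity of nonsmooth convex optimization. *Journal of Complexity* 10(4).

Tropp, J. (2015). An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning* 8(1–2).

Wang, R., Du, S., Yang, L., and Salakhutdinov, R. (2020). On reward-free reinforcement learning with linear function approximation. *NeurIPS*.

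Wang, Y., Wang, R., and Kakade, S. (2021). An exponential lower bound for linearly-realizable MDPs with constant suboptimality gap. *NeurIPS*. arXiv:2103.12690.

Weisz, G., Amortila, P., and Szepesvári, C. (2021). Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. *ALT*. arXiv:2010.01374.

Weisz, G., Szepesvári, C., and György, A. (2022). TensorPlan and the few actions lower bound for planning in MDPs under linear realizability of optimal value functions. *ALT*. arXiv:2110.02195.

Wen, Z., and Van Roy, B. (2017). Efficient reinforcement learning in deterministic systems with value function generalization. *Mathematics of Operations Research* 42(3).

Yang, Y., Zhong, H., Wu, T., Liu, B., Wang, L., and Du, S. (2023). A reduction-based framework for sequential decision making with delayed feedback. *NeurIPS*. arXiv:2302.01477.

# Appendices

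## A Regret Lower Bound Analysis

If $L>n$, the bound in Theorem 1 is negative and there is nothing to prove. Assume $L\le n$. We first verify the assumptions and then bound how fast checkups can be passed.

### A.1 Verifying the Assumptions

**Proposition 1.** *There are feature maps, the same for all $\theta$, for which the instances of Section 3 satisfy Assumptions 1–3 whenever $d\ge(n+2)^q$ and $\Lambda\ge M^{K_q}$. This holds for every $\alpha$, and all residuals vanish.*

*Proof.* A unit makes at most $\eta L+L\le3L/2$ mistakes on protocol, and each costs at most $2w$. Hence $1/3\le W_m\le1$ and $Y\in[0,1]$.

**Linearity.** We have $Y\le W_m^q$, with equality if no mistake follows stage $m$. Therefore
$$Q_m(H_m,A_m)=W_m^q,\qquad V_{m+1}(H_{m+1})=W_m^q,$$
and the residuals vanish.

Let $\nu=\min\{m-1,n\}$, and define
$$v_i=\tfrac12Z_iA_iS_i,\qquad\tilde v_m=\tfrac12Z_mS_m,\qquad u_m=U-\tfrac12\sum_{i\le m}Z_i|S_i|+\sum_{n<i<m}v_i .$$
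The vector $x_m=(u_m,v_1,\dots,v_\nu,\tilde v_m)$ is a known function of $H_m$, and $\|x_m\|\le1+3Mw\le M$. By (1),
$$W_m=u_m+\sum_{i\le\nu}\theta_iv_i+A_m\theta_m\tilde v_m .$$
Let $\psi_m$ list the monomials of degree $q$ in $x_m/M$. Its dimension is at most $(n+2)^q$ and its norm is at most one. For each arm, $W_m^q$ is linear in $\psi_m$, with coefficients of $\ell_1$-norm at most $(M(M+1))^q$.

**Margin.** The gap is zero when $Z_m=0$. When $Z_m=1$ it is at least $3^{1-q}w\ge3^{1-q}/(6M)$. This exceeds $1/\Lambda$ if $K_q$ is large enough, which gives Assumption 2 for every $\alpha$.

**Diversity.** Under the optimal regime, $Z_m=1$ throughout. So $E_{a,m}=\{\operatorname{sgn}S_m=a\theta_m\}$. This event has probability $1/2$ and is independent of
$$y=(U,|S_1|,\dots,|S_\nu|,|S_m|).$$
On this event, $y$ is the following invertible linear function of $x_m$:
$$U=u_m+\sum_{i\le\nu}\theta_iv_i+a\theta_m\tilde v_m,\qquad|S_i|=2\theta_iv_i,\qquad|S_m|=2a\theta_m\tilde v_m .$$
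The coordinates of $y$ are independent and uniform on subintervals of $[0,1]$ of length at least $1/(6M)$. Rescale them to a vector $z$ that is uniform on $[-1,1]^{\nu+2}$. Each $z_i$ is an affine function of $x_m/M$ whose coefficients have $\ell_1$-norm at most $12M(M(M+1)+1)\le24M^3$.

Fix a unit vector $f$. Expand the polynomial $f^\top\psi_m$ in the orthonormal product Legendre basis in $z$, with coefficient vector $\gamma$. Then
$$\mathbb E[(f^\top\psi_m)^2\mid E_{a,m}]=\|\gamma\|^2 .$$
At most $(M+2)^q$ basis polynomials have degree at most $q$. Each has coefficients of $\ell_1$-norm at most a constant $C_q$. This norm on polynomials is submultiplicative, so substituting for $z$ gives
$$1\le\|f\|_1\le C_q(24M^3)^q\|\gamma\|_1\le C_q(24M^3)^q(M+2)^{q/2}\|\gamma\| .$$
Since $M\ge2$, we obtain $\|\gamma\|^2/2\ge M^{-K_q}$ for a large enough $K_q$. ∎

### A.2 Checkups Are Passed One Wait at a Time

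Fix an algorithm and draw $\theta_1,\dots,\theta_n$ independently and uniformly. Let $k=\lfloor n/L\rfloor$ and $t_j=\sum_{i=1}^jr_{iL}$, with $t_0=0$. Let $F_j$ be the event that no unit $t\le\min\{t_j,T\}$ passes checkup $j$. The event $F_0$ always holds.

**Proposition 2.** *For every $j\in[k]$, $\ \mathbb P(F_{j-1}\setminus F_j)\le t_j\,2^{-(1-\operatorname{ent}(\eta))L}$.*

*Proof.* Define a *blind* environment by two changes. It reports $Z_m=0$ for every $m>jL$, and it reports the outcome $W_{(j-1)L}^q$, where $W_0=U$. Nothing it reports depends on the signs of $\theta$ in block $j$.

Run the algorithm in both environments with the same $\theta$, the same unit variables and the same private randomness. Given identical arms, only two kinds of observation can differ:

1. a context after stage $jL$ of a unit that passed checkup $j$;
2. the outcome of a unit that passed checkup $j-1$.

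Suppose $F_{j-1}\setminus F_j$ holds in the true run. Let $t\le t_j$ be the first unit to pass checkup $j$. Its decision at stage $jL$ occurs at time
$$t+D-r_{jL}\le t_{j-1}+D .$$
An observation of the first kind belongs to a unit of index at least $t$ and to a later stage, so it comes after this decision. By $F_{j-1}$, an observation of the second kind belongs to a unit of index greater than $t_{j-1}$. It occurs after time $t_{j-1}+D$, so it too comes after this decision.

By induction over the ordered events, the two runs agree up to and including this decision. Thus, in the blind run, some unit $t\le t_j$ makes at most $\eta L$ mistakes in block $j$.

In the blind run, the arms and the variables $S_m$ are jointly independent of the signs in block $j$. A fixed unit's number of mistakes in that block is therefore $\mathrm{Binomial}(L,1/2)$. It is at most $\eta L$ with probability at most $2^{-(1-\operatorname{ent}(\eta))L}$. A union bound over the units completes the proof. ∎

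### A.3 Proof of Theorem 1

By Proposition 2 and the choice of $L$,
$$\mathbb P(F_k^c)\le k^2D\cdot\frac1{M^3D}\le\frac1M .$$
On $F_k$, every unit $t\le\min\{t_k,T\}$ fails a checkup. Up to its first failure it is on protocol, and it makes more than $\eta L$ mistakes. Hence $W_M\le U-\eta/6\le(1-\eta/6)U$, and
$$U^q-Y\ge(1-1/M)^q\big(1-e^{-\eta q/6}\big).$$
For every unit $U^q-Y\ge0$, and $V^*=\mathbb EU^q$. The regret averaged over $\theta$ is therefore at least
$$(1-1/M)^{q+1}\big(1-e^{-\eta q/6}\big)\min\{T,t_k\}.$$
Finally, the profile is nonincreasing and $(k+1)L>n$, so
$$t_k\ge\frac1L\sum_{m=L}^nr_m\ge\frac1L\sum_{m\le n}r_m-D .$$
By Proposition 1 all these instances belong to the class. ∎

## B Regret Upper Bound Analysis

We analyze the probes, the schedule, the search and the refinement in turn. Set
$$G=2^\alpha M\Lambda^\alpha(8\Lambda)^{1+\alpha},\qquad\varepsilon=\min\Big\{\frac1{2\Lambda^2},\,(4G)^{-1/\alpha}\Big\}\ge\Lambda^{-c}.$$

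### B.1 Accuracy of a Probe

**Proposition 3.** *Let $\varepsilon_0,\delta_0\in(0,1)$. Suppose*
$$N\ge C\,2^L\varepsilon_0^{-2}\big(dL\log(2^Ld/\varepsilon_0)+\log(1/\delta_0)\big)$$
*for a large absolute constant $C$. With probability at least $1-\delta_0$, a probe of a fixed plan of length $m_0$ satisfies*
$$|\vartheta_m^\top\hat\mu(p')-J(p')|\le\varepsilon_0$$
*for all extensions $p'$ of all lengths $m\in(m_0,m_0+L]$.*

*Proof.* We use the Vapnik–Chervonenkis relative deviation inequalities (Boucheron et al., 2005, Theorem 5.1). Suppose a class of events induces at most $\mathcal S$ patterns on any $2N$ points, and let $P_N$ be the empirical law of $N$ i.i.d. draws from $P$. With probability at least $1-\delta'$, every event in the class satisfies
$$|P_N-P|\le\sqrt{\xi\max\{P,P_N\}},\qquad\xi=\frac{4\log(8\mathcal S/\delta')}N .$$
This implies $|P_N-P|\le\sqrt{\xi P}+\xi$.

Fix $m$, and let $F_{p'}$ be the event that a unit's arms agree with $p'$. Given the unit's potential trajectory, exactly one sequence of the $m-m_0$ coin flips agrees. Hence
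$$P(F_{p'})=2^{m_0-m},\qquad2^{m-m_0}\,\mathbb E[\vartheta_m^\top\Phi_m\,\mathbb I\{F_{p'}\}]=J(p').$$
By Sauer's lemma, each linear rule induces at most $(2N+1)^d$ patterns on $2N$ points. So the events $F_{p'}\cap\{\vartheta_m^\top\Phi_m>u\}$, for $u\in[0,1]$, have $\mathcal S\le(2N+1)^{dL+1}$.

Apply the inequality with $\delta'=\delta_0/L$, integrate over $u$, and multiply by $2^{m-m_0}$. The error is at most $\sqrt{2^L\xi}+2^L\xi$. Our choice of $N$ gives $2^L\xi\le\varepsilon_0^2/4$, so the error is at most $\varepsilon_0$. A union bound over $m$ finishes the proof. ∎

The search runs at most $k^2(2d)^{bk}$ probes. We take the smallest $N$ allowed by Proposition 3 with
$$\varepsilon_0=\frac{\varepsilon}{4k(2d)^{bk}},\qquad\delta_0=\frac1{Tk^2(2d)^{bk}} .$$

### B.2 Feasibility and Length of the Schedule

**Proposition 4.** *Every rule used in the search or in epoch $0$ is known when it is needed. The number of units in the search is at most*
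$$\Big(1+\frac1b\Big)\frac1L\sum_mr_m+3D+\Lambda^c\,2^L(2d)^{3bk}\log T .$$

*Proof.* Consider phase $j$ and a level $1\le i<I$ with $m_i$ in block $g$. Let $t$ be the last unit of cohort $g$. The list $\mathcal B_i$ is known once that unit completes stage $m_i$, at time $t+D-r_{m_i}$. A unit $t'>t$ in a later cohort first needs the list at time $t'+D-r_{m_{i-1}+1}$. It therefore suffices that
$$t'-t\ge r_{m_{i-1}+1}-r_{m_i}.$$
The right side is at most $s_j-s_{j+1}$ if $g=j$, and at most $(s_g-s_{g+1})/b$ otherwise. The idle units guarantee these separations.

Now let $t$ be the last unit of the last cohort of phase $j$. The rules that $p_j$ uses in block $j$ are known at time $t+D$. Every unit of a later phase or of epoch $0$ has index $t'>t+s_j$. It enters block $j$ at time $t'+D-s_j>t+D$, so it knows those rules in time.

Phase $j$ has at most $s_j+(s_j-s_{j+1})+s_j/b$ idle units. The total is at most $(1+1/b)\sum_js_j+D$, and monotonicity gives
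$$\sum_js_j\le D+\frac1L\sum_mr_m .$$
The probes use at most $k^2(2d)^{bk}N$ units. Since $L,b,k,d\le\Lambda$, this is at most $\Lambda^c2^L(2d)^{3bk}\log T$. ∎

### B.3 Accuracy of the Search

**Proposition 5.** *With probability at least $1-1/T$, the completed search returns a plan with $J(p_k)\ge V^*-\varepsilon$.*

*Proof.* The plan followed by a probe is a function of earlier cohorts' data. It is therefore independent of that probe's potential trajectories and coins. By Proposition 3 and a union bound, all probes are $\varepsilon_0$-accurate with probability at least $1-1/T$. This accuracy is uniform over extensions, so it covers those chosen using the same probe. We work on this event.

In phase $j$, let $\zeta_i=\sup_{\mathcal C_i}|\hat J-J|$. Then $\zeta_I\le\varepsilon_0$. For $i<I$, multiply the identity $\hat\mu(p)=\sum_u\gamma_u\hat\mu(p^u)$ by $\vartheta_{m_i}^\top$ to obtain
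$$\Big|J(p)-\sum_u\gamma_uJ(p^u)\Big|\le(2d+1)\varepsilon_0 .$$
By (2), the maximum of $\hat J$ over the extensions of $p^u$ is within $\zeta_{i+1}$ of $J(p^u)$. Hence $\zeta_i\le2d\,\zeta_{i+1}+(2d+1)\varepsilon_0$, which implies
$$\zeta_i+3\varepsilon_0\le2d\,(\zeta_{i+1}+3\varepsilon_0).$$
It follows that $\zeta_1\le4(2d)^{bk-1}\varepsilon_0\le\varepsilon/(2k)$. Using (2) again,
$$J(p_j)\ge J(p_{j-1})-2\zeta_1\ge J(p_{j-1})-\varepsilon/k .$$
Summing over $j$ proves the claim. ∎

### B.4 Regret of the Refinement

**Proposition 6.** *If $\rho_0$ is a fixed regime with $V^*-\mathbb E^{\rho_0}Y\le\varepsilon$, then refinement with a suitable $n_0\le\Lambda^c\log T$ has regret at most*
$$D+\Lambda^c\big(\log T+T^{(1-\alpha)/2}\big).$$

*Proof.* The last $D$ units of an epoch ensure that its first $n_e$ outcomes arrive before the next epoch begins. Let $\ell_e=V^*-\mathbb E^{\rho_e}Y$. In Steps I–III, condition on $\rho_e$ and suppose $\ell_e\le\varepsilon$.

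Put $\Delta_m=V_m(H_m)-Q_m(H_m,A_m)\ge0$. Telescoping the definitions of the $Q$-functions gives
$$\mathbb E^{\rho_e}\sum_m\Delta_m=\ell_e,\qquad\mathbb E^{\rho_e}[Y-Q_m\mid H_m,A_m]=-\mathbb E^{\rho_e}\Big[\sum_{i>m}\Delta_i\,\Big|\,H_m,A_m\Big].\tag{4}$$

**Step I. Design matrices.** Run $\rho_e$ and the optimal regime on the same potential trajectory. If $E_{a,m}$ holds and the two differ by stage $m$, their first difference has $\Delta_i>1/\Lambda$. By (4), this has probability at most $\Lambda\ell_e\le1/(2\Lambda)$. Assumption 3 then gives
$$\lambda_{\min}\big(\mathbb E^{\rho_e}[\psi_m\psi_m^\top\mathbb I\{A_m=a\}]\big)\ge\frac1{2\Lambda}.$$

Consider $n$ i.i.d. positive semidefinite matrices of dimension at most $d$ and norm at most one, whose mean has least eigenvalue at least $\lambda$. By the matrix Chernoff inequality (Tropp, 2015, Theorem 5.1.1), their average has least eigenvalue below $\lambda/2$ with probability at most $de^{-n\lambda/8}$. So all $2M$ empirical design matrices, normalized by $n_e$, have least eigenvalue at least $1/(4\Lambda)$, except with probability $2Md\,e^{-n_e/(16\Lambda)}$.

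**Step II. Estimation error.** By (4), the mean of $\psi_m\mathbb I\{A_m=a\}(Y-Q_m)$ has norm at most $\ell_e$. Let $\xi_e$ be the largest distance, over $a$ and $m$, between this mean and its sample average. Each coordinate lies in $[-1,1]$, so Hoeffding's inequality gives
$$\mathbb P(\xi_e>u)\le4Md\,e^{-n_eu^2/(2d)} .$$
Integrating, we get $G\,\mathbb E\xi_e^{1+\alpha}\le z_e$, where $z_e=\Lambda^cn_e^{-(1+\alpha)/2}$. When the eigenvalue bounds hold,
$$\|\hat\beta_{a,m}-\beta_{a,m}\|\le4\Lambda(\ell_e+\xi_e).$$

**Step III. Contraction.** When the eigenvalue bounds hold, $\rho_{e+1}$ errs only where the gap is at most $\kappa=8\Lambda(\ell_e+\xi_e)$. By Assumption 2 and $G\varepsilon^\alpha\le1/4$,
$$\ell_{e+1}\le M\kappa(\Lambda\kappa)^\alpha\le G\big(\ell_e^{1+\alpha}+\xi_e^{1+\alpha}\big)\le\ell_e/4+G\xi_e^{1+\alpha}.\tag{5}$$

**Step IV. Summation.** Call an epoch *good* if the eigenvalue bounds hold and $\xi_e\le\varepsilon$. By (5), a good epoch preserves the bound $\ell_e\le\varepsilon$. Choose $n_0\le\Lambda^c\log T$ large enough that $\sum_ez_e\le1/2$ and that an epoch with $\ell_e\le\varepsilon$ fails to be good with probability at most $T^{-2}$. Epochs that follow a failure then contribute at most $1$ to the regret.

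Let $\bar\ell_e=\mathbb E[\ell_e\,\mathbb I\{\text{all earlier epochs are good}\}]$. By (5), $\bar\ell_{e+1}\le\bar\ell_e/4+z_e$. If $e^*$ is the last epoch begun, then
$$\sum_{e\le e^*}\bar\ell_e\le\frac43\Big(\varepsilon+\frac12\Big)\le1,\qquad\sum_{e\le e^*}n_e\bar\ell_e\le2n_0+4\sum_{e<e^*}n_ez_e .$$
The sizes $n_e$ double and are at most $T$ for $e<e^*$. The second bound is therefore at most $\Lambda^c(\log T+T^{(1-\alpha)/2})$. The regret is at most $1+\sum_{e\le e^*}(n_e+D)\bar\ell_e$, which proves the claim. ∎

### B.5 Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Each unit in the search incurs regret at most one, and Proposition 4 counts these units. This settles the case in which the horizon ends during the search. Otherwise, failure of the search adds at most $1$ to the regret by Proposition 5. The plan $p_k$ is independent of the potential trajectories of later units, so Proposition 6 bounds the rest. ∎

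*Proof of Corollary 1.* For the lower bound, choose $\eta$ with $\operatorname{ent}(\eta)\le\delta/4$ and then $q$ with $e^{-\eta q/6}\le\delta/4$. Put $K_0=\max\{K_q,2q\}$ and apply Theorem 1 with $n=M$. Since $\log M=o(\log D)$,
$$L=(1+o(1))\frac{\log_2D}{1-\operatorname{ent}(\eta)} .$$
Also $T\ge MD\ge\sum_mr_m$. Hence $R_T^*\ge(1-\delta/2-o(1))\Gamma-D$.

For the upper bound, apply Theorem 2 with
$$b=\lceil4/\delta\rceil,\qquad L=\min\{M,\lfloor(1-\delta/4)\log_2D\rfloor\}.$$
Its first term is eventually at most $(1+\delta)\Gamma$ if $L<M$, and it is at most $2D$ if $L=M$. The condition on $D$ gives
$$\Lambda^c(2d)^{3b\lceil M/L\rceil}=\exp\big(O((1+M/\log D)\log M)\big)=D^{o(1)} .$$
The last term of Theorem 2 is therefore at most $D^{1-\delta/4+o(1)}+D^{\max\{1-\alpha,0\}+o(1)}$, which is $o(D)$. With the zero profile and the same $L$ and $b$, only this last term remains. ∎

## C Delay in Low Dimension

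We prove Theorem 3 by replacing the search. The new search keeps one plan for each point of a net of parameter values, as in coresets for directional width (Agarwal et al., 2004).

**The search.** Let $\varepsilon_0=\varepsilon/(6M)$. Let $\mathcal V$ be an $\varepsilon_0$-net of the ball of radius $\sqrt2\Lambda$ in $\mathbb R^{2d}$, with $|\mathcal V|\le\Lambda^{cd}$.

Start with $\mathcal B_0=(\emptyset)$. For $m=1,\dots,M$, cohort $m$ probes every member of $\mathcal B_{m-1}$, with $L=1$. The list $\mathcal B_m$ is indexed by $v\in\mathcal V$. Its entry for $v$ maximizes $v^\top\hat\mu$ among all one-stage extensions of members of $\mathcal B_{m-1}$.

Let $v_m$ be a net point nearest to $\vartheta_m$, and let $p_m$ be its entry. Suppose all probes are $\varepsilon_0$-accurate. Since $\|\hat\mu\|\le2$, every candidate satisfies $|v_m^\top\hat\mu-J|\le3\varepsilon_0$. By (2),
$$J(p_m)\ge J(p_{m-1})-6\varepsilon_0 .$$
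The vector $\vartheta_M$ is known, so the algorithm can return $p_M$. This plan has $J(p_M)\ge V^*-\varepsilon$.

**The schedule.** Let $\omega=\lfloor D/M\rfloor+1$ and $\chi_m=D-r_m+m\omega$. Place $\chi_{m+1}-\chi_m$ idle units after cohort $m<M$, and $D$ idle units after cohort $M$. This uses at most $3D+M$ idle units.

For $i<m$, a unit of cohort $m$ trails all of cohort $i$ by at least $\chi_m-\chi_i$. The list $\mathcal B_i$ is known once cohort $i$ completes stage $i$. For $x\le i$ we have $r_x-r_i\le\chi_i-\chi_x$. So, on reaching stage $x$, the unit knows $\mathcal B_i$ whenever
$$x\le i<m\quad\text{and}\quad\chi_i\le(\chi_x+\chi_m)/2.\tag{6}$$

Partition the stages $1,\dots,m-1$ into intervals as follows. Starting from $x=1$, end the current interval at the largest $i$ satisfying (6), and continue from $x=i+1$. Such an $i$ exists because $i=x$ qualifies. From one interval to the next, $\chi_m-\chi_x$ is at least halved. It starts at no more than $2M\omega$ and is at least $\omega$ while $x<m$. There are therefore at most $\log_2(4M)$ intervals.

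A label assigns an element of $\mathcal V$ to each interval. On the interval ending at $i$, a unit copies the rules of the labelled member of $\mathcal B_i$, which it knows in time by (6). Cohort $m$ contains one probe for each label. Every member of $\mathcal B_{m-1}$ is probed by the label that lists its ancestors and itself.

**The regret.** There are at most $M|\mathcal V|^{\log_2(4M)}$ probes. By Proposition 3, a total of $\Lambda^{cd\log M}\log T$ units makes all of them $\varepsilon_0$-accurate with probability at least $1-1/T$. We then run refinement from $p_M$. Adding the probing units, the idle units and the bound of Proposition 6 proves Theorem 3. ∎
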